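# Convergence in Distribution of the Kohonen Algorithm for Every Constant Learning Rate and Stimuli with a Diffuse Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Kohonen algorithm with a constant learning rate and bounded i.i.d. stimuli in $\mathbb R^d$. For every learning rate in $(0,1)$ we prove exponentially fast convergence in distribution in two settings. In the first, the neighborhood function is symmetric with distinct rows, and the support of the diffuse part of the stimuli distribution is a convex set containing all stimuli and initial weights. In the second, the neighborhood function is of Gaussian type on a chain or a rectangular grid, and the stimuli distribution is any one that is not purely atomic; here the limit is unique up to the symmetries of the grid. No density or modulus of continuity is assumed. The results persist under small weak perturbations of the stimuli distribution, so they also hold for training on sufficiently large samples from it.

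## 1. Introduction

We first recall the algorithm. Let $I$ be a set of $N\ge2$ neurons and let $K\subset\mathbb R^d$ be a compact convex set, scaled to have diameter 1. A neighborhood function is a symmetric matrix $(f_{ij})$ with entries in $[0,1]$ and $f_{ii}=1$. The state at time $n$ is the weight vector $X^n\in K^N$. The stimuli $v_1,v_2,\dots$ are independent, with distribution $P$ on $K$. The winner $j_n$ satisfies
$$|X^{n-1}_{j_n}-v_n|\le|X_i^{n-1}-v_n|\qquad\forall\, i\in I.\tag{1}$$
Ties are broken by a uniformly random ordering of $I$, drawn independently at each step. With a constant learning rate $\varepsilon\in(0,1)$, the update is
$$X_i^{n}=X_i^{n-1}+\varepsilon f_{j_ni}\,(v_n-X_i^{n-1})\qquad\forall\, i\in I.\tag{2}$$

Two kinds of convergence have been studied; see [8] for a survey.

1- *Almost sure convergence*, for a decreasing learning rate. It holds for ordered one-dimensional maps with a positive continuous density, provided the mean differential equation has a unique equilibrium [3, 10]. Sadeghi [10] closes by proposing convergence in distribution as a way to reach both discontinuous densities and higher dimensions.

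2- *Convergence in distribution*, for a constant learning rate. Doeblin's condition has been established for $d=1$ with two neighbors when $P$ has an absolutely continuous part [5], for zero neighbors in higher dimension [6], and for a wide class of neighborhood functions in [11].

Doeblin's condition implies convergence in total variation, which is false for general stimuli (see the end of Section 3). One may instead regard (2) as a random contraction with place-dependent probabilities. The classical theory of such systems needs a Dini condition [2], and continuity alone does not give uniqueness [12]. Here the corresponding modulus is the $P$-mass of a thin slab. For diffuse $P$ this mass may tend to zero arbitrarily slowly, and for $d\ge2$ it need not tend to zero at all. We show that the algorithm produces the missing regularity by itself.

We treat a stimuli distribution $P_0$ in either of the following settings.

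**(A)** The rows of $f$ are distinct, and the diffuse part of $P_0$ has support $K$.

**(B)** $I=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$ and $f_{ij}=\phi(|i-j|)$, with $\phi$ positive and strictly decreasing, and $P_0$ is not purely atomic.

Setting (A) contains the zero-neighbor algorithm and the eight-neighbor algorithm on grids with sides at least 3. It also contains the $2k$-neighbor algorithm under the hypotheses of [10, Theorem 1]. Setting (B) contains Gaussian neighborhoods of any width, with data on curves, surfaces or fractals.

In Section 2 we prove a power bound on the probability of a near tie, for all $P$ close to $P_0$. This extends the finite-time stability of the winner in [10, Lemma 1] to infinite time. In Section 3 we deduce exponential convergence in distribution and, in setting (B), uniqueness of the limit up to symmetry.

## 2. Stability of the Winner

### 2.1. Active Distributions

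We use the following notation:
$$r_{ji}:=1-\varepsilon f_{ji},\qquad \rho:=\max\{r_{ji}\mid r_{ji}<1\},\qquad \|x\|:=\max_i|x_i|,$$
$$F_{v,j}(x)_i:=v+r_{ji}(x_i-v).$$
For a word $w=(v_1,\dots,v_n)$ and any $J=(j_1,\dots,j_n)\in I^n$, put $F_{w,J}:=F_{v_n,j_n}\circ\dots\circ F_{v_1,j_1}$. Each $F_{w,J}(x)_i$ is a convex combination of $x_i,v_1,\dots,v_n$, with coefficients depending only on $J$ and $i$. Distributions carry the weak topology, metrized by the Kantorovich distance $W$.

We call $J$, and the resulting path, *admissible* for $(x,w)$ if (1) holds at every step. Admissibility is a closed condition on $(x,w)$. This has two consequences.

- Every sequence admissible for a pair close enough to $(x,w)$ is admissible for $(x,w)$.
- Suppose that along $w$ all admissible paths, from all states, have their winner sequence in a given set or end in a given open set. By compactness of $K^N$, the same holds for all words near $w$. If the letters of $w$ lie in $\operatorname{supp}Q$, these words have probability bounded below under all stimuli distributions near $Q$.

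**Definition.** A diffuse distribution $Q$ is *active* if there are $T\in\mathbb N$ and $p>0$ with the following property. For every stimuli distribution in some neighborhood of $Q$, every initial state and all $i\ne l$, each of the events
$$\{f_{j_ti}>0\text{ for some }t\le T\},\qquad\{f_{j_ti}\ne f_{j_tl}\text{ for some }t\le T\}$$
has probability at least $p$.

**Lemma 1.** *If the rows of $f$ are distinct, every diffuse $Q$ with support $K$ is active.*

**Proof.** Fix $i$. Call a state $x$ *safe* if, for some $T$, the probability that $i$ wins within $T$ steps is bounded away from zero on a neighborhood of $(x,Q)$. By compactness it suffices to show that all states are safe. Indeed, every neuron then wins with uniformly positive probability, and the columns of $f$ are distinct.

Suppose there are unsafe states. A *cluster* is a maximal set of neurons with equal weights. Choose an unsafe $x$ with the most clusters and, subject to this, with the most weights in the relative interior $K^\circ$ of $K$. There are $x^k\to x$ and $Q_k\to Q$ for which the probability that $i$ wins within $k$ steps tends to 0. Along a subsequence, the law of $(v_1,j_1)$ tends to a law $\nu$ with first marginal $Q$. Put
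$$I_0:=\{j\mid\nu(K\times\{j\})>0\}.$$
Then $i\notin I_0$. For $\nu$-almost every $(v,j)$, neuron $j$ is nearest to $v$ in $x$. Moreover $F_{v,j}(x)$ is unsafe, since otherwise $X^1$ would enter the neighborhood attached to some safe state with probability bounded below.

For given $j$, two different weights are merged by $F_{v,j}$ for at most one $v$. Two equal weights with different entries in row $j$ are separated for all but one $v$. Since $Q$ is diffuse, maximality shows that *every row $j\in I_0$ is constant on every cluster*.

The open Voronoi cell of a cluster meets $K^\circ$ in a set of positive $Q$-measure. Hence $I_0$ meets every cluster. A stimulus in this set moves the cluster into $K^\circ$ and moves no weight out of $K^\circ$. By maximality, all weights of $x$ lie in $K^\circ$.

Suppose a cluster contains $j\in I_0$ and another neuron $l$. Along a subsequence, either $x^k_l=x^k_j$, or the direction of $x_l^k-x_j^k$ tends to a unit vector $e$. In the first case $j$ loses any stimulus with probability at least $1/2$. In the second case, for small $\delta$ and large $k$, it loses all stimuli within $\delta/2$ of $x_j+\delta e\in K$. In both cases the cluster contains a second element $j'$ of $I_0$.

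Rows $j$ and $j'$ differ at some neuron, hence on its whole cluster, hence at some $j''\in I_0$. By symmetry $f_{j''j}\ne f_{j''j'}$, so row $j''$ is not constant on the cluster of $j$. This is impossible. Therefore all clusters are singletons and $I_0=I$, which contradicts $i\notin I_0$. □

In setting (B), let $\Gamma$ be the symmetry group of the grid. It acts on states and on winner sequences.

**Lemma 2.** *Let $f$ be as in (B) and let $Q$ be diffuse. There are a state $z$, a word $w^*$ in $\operatorname{supp}Q$ and a sequence $J^*$ such that:*

*(i) for each $\delta>0$ there is a word in $\operatorname{supp}Q$ along which every admissible path, from any state, ends within $\delta$ of $\Gamma z$;*

*(ii) every sequence admissible for $(z,w^*)$ is the image of $J^*$ under an element of $\Gamma$ fixing $z$;*

*(iii) for all $i\ne l$, the sequence $J^*$ contains $2d+2$ consecutive equal entries $j$ with $f_{ji}\ne f_{jl}$.*

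*In particular, $Q$ is active.*

**Proof.** Take $a\ne b$ in $\operatorname{supp}Q$, to be specified below, and a corner $o$ of the grid. Put $z_i:=a+r_{oi}(b-a)$.

(i) Start from $(a,\dots,a)$ and present the word $b^na$. The first winner $j$ is arbitrary. It remains the winner during $b^n$, which leads to the weights $b+r_{ji}^n(a-b)$. The winner for $a$ is then farthest from $j$ in the grid, so it is a corner. The final state is within $\rho^n$ of $\Gamma z$. A long initial run of $a$ brings every state arbitrarily close to $(a,\dots,a)$, and (i) follows by closedness.

(ii), (iii) Let $o'$ be the corner opposite to $o$, and put $k:=2d+2$. Start from $z$ and write the weights as $a+\theta_i(b-a)$. Initially $\theta_i$ is strictly smallest at $o$ and strictly largest at $o'$. The stimulus $a$ is then won by $o$ and multiplies $\theta_i$ by $r_{oi}$. The stimulus $b$ is won by $o'$ and multiplies $1-\theta_i$ by $r_{o'i}$. Both steps preserve the two strict extrema. For a chain, row $o$ has distinct entries, and $w^*=a^k$ suffices.

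For other grids, after $a^kb^k$ we have
$$\theta_i=1-r_{o'i}^k(1-r_{oi}^{k+1}),$$
whatever $a$ and $b$ are. Of the two grid neighbors of $o$, let $e$ be one with the larger $\theta_i$. Their values are equal only for a square grid, where they are exchanged by the reflection fixing $o$ and $o'$.

Choose $a,b,b'\in\operatorname{supp}Q$ so that
$$s:=\langle b'-a,b-a\rangle/|b-a|^2$$
is positive and very small. To do so, take $a\ne b'$ near an accumulation point of the support other than $b$, and exchange them if necessary. This works because $\langle b'-a,b-a\rangle+\langle a-b',b-b'\rangle=|a-b'|^2$.

Define $n$ by $\theta_er_{oe}^n<s\le\theta_er_{oe}^{n-1}$. Every neuron $i$ other than $o$ and its two neighbors has $r_{oi}>r_{oe}$. Hence $\theta_ir_{oi}^n>2s$ for these neurons when $s$ is small. After $a^kb^ka^n$, the neuron nearest to $b'$ is therefore $e$, or its mirror image in the square case. Its weight differs from $b'$, so it is the unique winner when $b'$ is repeated. Take
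$$w^*=a^kb^ka^n(b')^k,\qquad J^*=o^k(o')^ko^ne^k.$$
This gives (ii). Since $o,o',e$ are not collinear, no two neurons are equidistant from all three, which gives (iii).

Finally, every neuron moves at every step. The word from (i) with small $\delta$, followed by $w^*$, shows that $Q$ is active. □

### 2.2. Proof of Stability

In this subsection we assume that $P_0\ge\kappa Q$, where $\kappa>0$ and $Q$ is active. By Lemmas 1 and 2, this holds in settings (A) and (B).

For any $P$, reweight an optimal coupling of $P_0$ and $P$ by $dQ/dP_0\le1/\kappa$. The second marginal $Q_P$ satisfies
$$P\ge\kappa Q_P,\qquad W(Q_P,Q)\le W(P,P_0)/\kappa .$$
We generate the stimuli by declaring each time *free* with probability $\kappa$, independently. At free times we draw from $Q_P$, and at other times from the normalized remainder of $P$. We always take $P$ so close to $P_0$ that the Definition applies to the stimuli distribution $Q_P$.

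Let $\mathcal G$ be the class of functions
$$g(x)=|\alpha x_i|^2-|\alpha'x_l|^2+A(x),$$
where $i\ne l$, $\alpha,\alpha'\ge0$, $\max(\alpha,\alpha')=1$, and $A$ is affine. It contains $|x_i-v|^2-|x_l-v|^2$ for every $v$. The *gap* $\Delta_n$ is the difference between the two smallest of the numbers $|X_i^{n-1}-v_n|^2$, $i\in I$.

We shall bound the probability that $g(X^n)$ is small by slightly perturbing many stimuli. The difficulty is that a perturbation may change later winners. We therefore count all the winner sequences that can arise. Their exponential growth rate tends to zero with the size of the perturbations, whereas the gain for each fixed sequence does not depend on this size.

Writing a random variable with a hidden random sign is a classical device, see [1]. The role of the signs here resembles that of the free sites in [4]. We also use the following form of the decoupling inequality of [7], obtained by $k$ applications of Cauchy–Schwarz. If $Z=(Z_1,\dots,Z_k)$ has independent components and $Z^0,Z^1$ are independent copies of $Z$, then
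$$\mathbb P(Z\in E)^{2^k}\le\mathbb P\big((Z_1^{e_1},\dots,Z_k^{e_k})\in E\ \ \forall\,e\in\{0,1\}^k\big).\tag{3}$$

Fix $g\in\mathcal G$ and $J\in I^n$. Put
$$R_t:=\alpha\prod_{s=t+1}^nr_{j_si},\qquad c_t:=R_t-R_{t-1}\ge0.$$
Define $R'_t,c'_t$ in the same way from $\alpha'$ and $l$. Since $\alpha F_{w,J}(x)_i=R_0x_i+\sum_tc_tv_t$,
$$g(F_{w,J}(x))=\sum_{s,t}(c_sc_t-c'_sc'_t)\langle v_s,v_t\rangle+\text{an affine function of }w.\tag{4}$$
The numbers $M_t:=\max(R_t,R_t')$ are non-decreasing in $t$ and lie in $[(1-\varepsilon)^n,1]$.

Let $\eta$ be the least positive difference between two entries of $(r_{ji})$. Choose $m$ with $\rho^m\le\eta/4$, and put
$$L:=(2m+1)T,\qquad p_1:=p^{2m+1},\qquad \chi:=\frac{\eta(1-\varepsilon)^L}{4L}.$$
Divide time into consecutive blocks of length $L$. A block is *good* for $J$ if it contains a time $t$ with $f_{j_ti}\ne f_{j_tl}$, and before $t$ it contains at least $m$ times $s$ with $f_{j_si}>0$ and at least $m$ with $f_{j_sl}>0$. Given the past, a block of free times is good for the actual winner sequence with probability at least $p_1$. We write $M(s)$ for the value of $M$ at the end of the block containing $s$.

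**Lemma 3.** *Across a good block, $M$ grows by a factor of at least 4. One time can be marked in each good block so that $c_s\ne c_s'$ at marked times, and*
$$\chi^2M(s)M(t)\le|c_sc_t-c'_sc'_t|\le M(s)M(t)\tag{5}$$
*whenever $s,t$ are marked and $c_s-c_s'$, $c_t-c_t'$ have the same sign.*

**Proof.** Let the block be $(t_0,t_0+L]$, and let $t$ be as in the definition of a good block. Then $M_{t_0}\le\rho^mM_t\le\eta M_t/4$, which proves the first claim.

Put $e_s:=R_s-R'_s$, $r:=r_{j_ti}$ and $r':=r_{j_tl}$. We have
$$e_{t-1}-r'e_t=(r-r')R_t,\qquad e_{t-1}-re_t=(r-r')R'_t.$$
Thus $\max(|e_{t-1}|,|e_t|)\ge\eta M_t/2$, whereas $|e_{t_0}|\le\eta M_t/4$. Since $c_s-c_s'=e_s-e_{s-1}$, some $s$ in the block satisfies
$$|c_s-c_s'|\ge\eta M_t/(4L)\ge\chi M(s).$$
Mark the first such $s$. When the signs agree, $|c_sc_t-c'_sc'_t|\ge|c_s-c_s'|\,|c_t-c_t'|$. The upper bound in (5) follows from $0\le c_s,c_s'\le M(s)$. □

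**Lemma 4.** *For each $\theta>0$ there are $n_0\in\mathbb N$ and $\delta_0\in(0,1)$ such that $\mathbb P_x(\Delta_{n_0+1}\le\delta_0)\le\theta$ for all $x$ and all $P$ in a neighborhood of $P_0$.*

**Proof.** Condition on $v_{n_0+1}$ and sum over pairs of neurons. It then suffices to prove
$$\mathbb P_x(|g(X^{n_0})|\le\delta_0)\le\theta':=\theta/N^2\qquad\forall\,g\in\mathcal G.$$
Choose $n_0$ so that, with probability at least $1-\theta'/2$, there are $2d+1$ good blocks consisting of free times before $n_0$. This choice is uniform in $x$, $g$ and $P$.

Condition on the set of free times, and fix any $J\in I^{n_0}$ having $2d+1$ such blocks. Among their marked times choose $d+1$ with the same sign, and condition on all other stimuli. Apply (3) with $k=d+1$ to the event $|g(F_{w,J}(x))|\le\delta_0$.

By (4), the mixed second difference in $v_s$ and $v_t$ is
$$2(c_sc_t-c_s'c_t')\langle v_s^0-v_s^1,v_t^0-v_t^1\rangle.$$
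On the event on the right of (3), its modulus is at most $4\delta_0$. By (5), that event therefore implies
$$|\langle v_s^0-v_s^1,v_t^0-v_t^1\rangle|\le2\delta_0\chi^{-2}(1-\varepsilon)^{-2n_0}\quad\text{for all chosen }s\ne t.\tag{6}$$

Among $d+1$ pairwise orthogonal vectors in $\mathbb R^d$, one is zero. As $Q$ is diffuse, the $Q^{\otimes(2d+2)}$-measure of the closed set (6) tends to 0 with $\delta_0$. By the portmanteau theorem, we can choose $\delta_0$ and then a neighborhood of $P_0$ so that each $J$ contributes at most $N^{-n_0}\theta'/2$. Summing over $J$ completes the proof. □

The next lemma shows that the effects of the perturbations spread over many scales, however the winners are chosen. The essential point is that $b_0$ does not depend on $S$.

**Lemma 5.** *For all $a_0,\Lambda>0$ there is $b_0>0$ with the following property. Let $\ell_1,\dots,\ell_n$ be i.i.d. with values in $\{0,\dots,S\}\cup\{\infty\}$. With probability at least $1-2^{S+2-n}$, for every $E\subset\{t\mid\ell_t<\infty\}$ with $|E|\ge a_0n$ and every strictly decreasing sequence of integers $(k_t)_{t\in E}$ in $[0,\Lambda n]$, the sums $\ell_t+k_t$, $t\in E$, take more than $b_0n$ values.*

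**Proof.** Fix $E\subset\{1,\dots,n\}$ with $|E|\ge a_0n$, a sequence $(k_t)$, and a set $Z$ of at most $b_0n$ integers in $[0,\Lambda n+S]$. Since the $k_t$ are distinct,
$$\sum_{t\in E}\mathbb P(\ell_t+k_t\in Z)=\sum_{z\in Z}\sum_{t\in E}\mathbb P(\ell_1=z-k_t)\le b_0n.$$
Let $b_0\le a_0$. By independence and the arithmetic–geometric mean inequality, all the sums lie in $Z$ with probability at most $(b_0/a_0)^{a_0n}$. There are at most $2^n\,2^{\Lambda n+1}\,2^{\Lambda n+S+1}$ triples $(E,(k_t),Z)$. Choose $b_0$ with $(b_0/a_0)^{a_0}\le2^{-2\Lambda-2}$. □

Run two copies $X^n,Y^n$ of the algorithm from $x,y$, with the same stimuli and the same orderings. Let $\tau=\tau(x,y)\le\infty$ be the first time at which their winners differ.

**Theorem 1.** *Suppose $P_0\ge\kappa Q$, where $\kappa>0$ and $Q$ is active. There are a neighborhood $\mathcal U$ of $P_0$ and constants $C,\beta,\gamma>0$ such that, for all $P\in\mathcal U$, $x,y\in K^N$ and $n\ge0$:*

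*(i) $\mathbb P_x(|g(X^n)|\le\delta)\le C(\delta^\beta+e^{-\beta n})$ for all $g\in\mathcal G$ and $\delta>0$;*

*(ii) $\mathbb P(\tau=n)\le Ce^{-2\gamma n}$ and $\mathbb E[\|X^n-Y^n\|;\,\tau>n]\le Ce^{-\gamma n}\|x-y\|$.*

**Proof.** *Step 1: constants.* Put $a_0:=\kappa^Lp_1/(4L)$ and $\Lambda:=-\log_2(1-\varepsilon)$, and take $b_0$ from Lemma 5. Divide $\mathbb R^d\setminus\{0\}$ into $q$ cones, in each of which all angles are at most $\pi/3$. Choose an integer $H\ge3$ with
$$(1-2^{2-H})^{-2}\le1+\chi^2/4,$$
and put $b_1:=b_0/(4qH)$. Choose $\theta>0$ so small that
$$\sum_{k\le2\theta n}\binom nkN^k\le2^{b_1n/8}\qquad\forall\,n.\tag{7}$$
Only now take $n_0$ and $\delta_0$ from Lemma 4.

*Step 2: random signs.* Partition $K$ into finitely many $Q$-continuity sets of diameter at most $\delta_0/8$. At a free time, draw $v$ from $Q_P$, and then draw $\tilde v$ from $Q_P$ conditioned on the cell of $v$. At other times, draw $v$ from the remainder and put $\tilde v=v$. Set $u_t=(v+\tilde v)/2$ and $\xi_t=(v-\tilde v)/2$. The pair $(v,\tilde v)$ is exchangeable, so we may take the stimuli to be
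$$v_t=u_t+\sigma_t\xi_t,\qquad|\xi_t|\le\delta_0/8,$$
where the $\sigma_t$ are fair signs, independent of each other and of everything else.

As $P\to P_0$, the law of $(v,\tilde v)$ at a free time tends to the corresponding law for $Q$. Under that law $v\ne\tilde v$ almost surely. Hence there is $\delta_1\in(0,1)$ such that, for all $P$ near $P_0$, the event $|\xi_t|<\delta_1$ has probability at most $p_1/(2L)$ at a free time. This fixes $\mathcal U$.

Call a block *usable* for $J$ if it is good for $J$ and $|\xi_t|\ge\delta_1$ throughout the block. Put $\ell_t:=\lfloor-\log_2|\xi_t|\rfloor$ if $|\xi_t|\ge\delta_1$, and $\ell_t:=\infty$ otherwise.

*Step 3: typical behavior.* Outside an event of probability $Ce^{-cn}$, uniformly in $x$, $g$ and $P$, the following hold:

(a) the actual winner sequence has at least $a_0n$ usable blocks;

(b) $\Delta_t\le\delta_0$ for at most $2\theta n$ times $t\le n$;

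(c) $(\ell_t)$ satisfies the conclusion of Lemma 5.

For (a), each block is usable with conditional probability at least $\kappa^Lp_1/2$, and Azuma's inequality applies. For (b), Lemma 4 bounds the conditional probability of $\Delta_t\le\delta_0$, given the past up to time $t-n_0-1$, by $\theta$. Apply Azuma's inequality in each residue class modulo $n_0+1$.

*Step 4: counting winner sequences.* Condition on all $u_t$ and $\xi_t$. Replace the stimuli by the $u_t$, keeping the actual winner sequence $J$. Every weight at every time changes by at most $\delta_0/8$. Every squared distance from a weight to the next stimulus changes by at most $\delta_0/2$.

Thus, if $\Delta_t>\delta_0$, then $j_t$ is the unique neuron nearest to $u_t$ in the modified path. In that case $j_t$ is determined by $x$, $(u_s)$ and $j_1,\dots,j_{t-1}$. By (b) and (7), the actual $J$ belongs to a family $\mathcal J$ that depends only on $x$ and $(u_s)$, with $|\mathcal J|\le2^{b_1n/8}$.

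*Step 5: a fixed winner sequence.* Assume (c), and fix any $J\in\mathcal J$ with at least $a_0n$ usable blocks. For the marked times of these blocks put
$$k_t:=\lfloor-\log_2M(t)\rfloor,\qquad\omega_t:=M(t)|\xi_t|\in(2^{-\ell_t-k_t-2},\,2^{-\ell_t-k_t}].$$
By Lemma 3 the $k_t$ are strictly decreasing. By (c) we can select more than $b_0n$ marked times with distinct values of $\ell_t+k_t$.

At least $2b_1n$ of these times share the sign of $c_t-c'_t$, the cone of $\xi_t$, and the residue of $\ell_t+k_t$ modulo $H$. When their $\omega_t$ are arranged in decreasing order, successive ratios are at most $2^{2-H}$. Choose among them two disjoint sets $E_1,E_2$ of size $\lfloor b_1n\rfloor$, and condition on the signs outside $E_1\cup E_2$.

Consider two sign vectors on $E_1$ that differ exactly on $S_1\ne\emptyset$, and two on $E_2$ that differ exactly on $S_2\ne\emptyset$. By (4), the corresponding mixed difference of $g(F_{w,J}(x))$ is
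$$\sum_{s\in S_1,\ t\in S_2}\pm\,8\,(c_sc_t-c_s'c_t')\langle\xi_s,\xi_t\rangle.\tag{8}$$
By (5), the modulus of each term lies between $4\chi^2\omega_s\omega_t$ and $8\omega_s\omega_t$. Let $s^*,t^*$ maximize $\omega$ on $S_1,S_2$. By the choice of $H$, the moduli of all terms other than $(s^*,t^*)$ add up to at most $2\chi^2\omega_{s^*}\omega_{t^*}$. Hence (8) has modulus at least
$$2\chi^2\omega_{s^*}\omega_{t^*}\ge2\chi^2\delta_1^2(1-\varepsilon)^{2n}.$$

Put $B:=1-2\log(1-\varepsilon)$. For large $n$ the last bound exceeds $4e^{-Bn}$. So all four values of $|g|$ can be at most $e^{-Bn}$ only if the two sign vectors coincide on $E_1$ or on $E_2$. Inequality (3) with $k=2$ gives
$$\mathbb P_\sigma\big(|g(F_{w,J}(x))|\le e^{-Bn}\big)\le\big(2\cdot2^{-\lfloor b_1n\rfloor}\big)^{1/4}\le2\cdot2^{-b_1n/4}.$$
Summing over $\mathcal J$ and adding the exceptional event of Step 3, we obtain
$$\mathbb P_x(|g(X^n)|\le e^{-Bn})\le Ce^{-cn}\qquad\forall\,x,g,n.$$
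For $\delta<1$, apply this to the last $\min(n,\lfloor B^{-1}\log(1/\delta)\rfloor)$ steps, using the Markov property. This proves (i).

*Step 6: proof of (ii).* Put $\pi_n:=\max_i\prod_{t\le n}r_{j_ti}$, taken along the winners of $X$. In any $T$ consecutive steps, a given neuron receives a factor at most $\rho$ with conditional probability at least $\kappa^Tp$. Hence $\mathbb E\pi_n\le Ce^{-cn}$. On $\{\tau>n\}$ we have $\|X^n-Y^n\|\le\pi_n\|x-y\|$, which gives the second estimate.

If $\tau=n+1$, then $\Delta_{n+1}\le4\|X^n-Y^n\|\le4\pi_n$. Therefore
$$\mathbb P(\tau=n+1)\le\mathbb P(\pi_n>e^{-cn/2})+\mathbb P(\Delta_{n+1}\le4e^{-cn/2}).$$
The first term is exponentially small by Markov's inequality. The second is exponentially small by (i), since $v_{n+1}$ is independent of $X^n$. □

## 3. Convergence in Distribution

We keep the assumptions of Theorem 1 and fix $P\in\mathcal U$. The transition operator $Uh(x):=\mathbb E_xh(X^1)$ need not preserve continuity. We therefore use a distance modeled on the separation time of [13]:
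$$D(x,y):=\|x-y\|+\mathbb E[e^{\gamma\tau};\,\tau<\infty].$$
No triangle inequality will be needed. By Theorem 1(ii), for every $n$,
$$D(x,y)\le\|x-y\|+e^{\gamma n}\,\mathbb P(\tau\le n)+Ce^{-\gamma n}.\tag{9}$$
Let $\mathcal B$ be the Banach space of bounded complex Borel functions $h$ on $K^N$ with
$$[h]:=\sup_{x\ne y}\frac{|h(x)-h(y)|}{D(x,y)}<\infty,$$
normed by $\|h\|_\infty+[h]$. It contains the Lipschitz functions.

Given the orderings, the winners are determined by the signs of the *comparisons*
$$|F_{w,J}(x)_i-v|^2-|F_{w,J}(x)_l-v|^2,\qquad i\ne l,\tag{10}$$
where $w$ may be empty. As a function of $x$, each comparison is a positive multiple of an element of $\mathcal G$. The compactness argument in the next lemma records the limiting signs of all comparisons. It extends the idea in [10] of attaching an ordering to coinciding weights.

**Lemma 6.** *The unit ball of $\mathcal B$ is totally bounded for $\|\cdot\|_\infty$, and*
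$$[U^nh]\le Ce^{-\gamma n}[h]+2\|h\|_\infty.\tag{11}$$

**Proof.** By Theorem 1(ii) and the Markov property of the pair,
$$\mathbb E[D(X^n,Y^n);\,\tau>n]\le Ce^{-\gamma n}D(x,y).$$
Also $\mathbb P(\tau\le n)\le D(x,y)$. These two bounds give (11).

Any sequence in a finite-dimensional space of real functions has a subsequence whose signs are eventually constant at every point. This is clear if infinitely many terms are zero. Otherwise, normalize and pass to a nonzero limit. This settles all points outside the zero set of the limit. The restrictions to that zero set lie in a space of smaller dimension, and induction applies.

Let $(x^k)$ be a sequence of states. For fixed $J,i,l$, the comparison at $x^k$ is a polynomial of degree at most 2 in $(w,v)$. A diagonal argument gives a convergent subsequence along which all comparisons have eventually constant signs. For every realization of stimuli and orderings, we then have $\tau(x^k,x^{k'})\to\infty$ as $k,k'\to\infty$. By (9), $D(x^k,x^{k'})\to0$.

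Thus $K^N$ has a finite $\delta$-net for $D$, for every $\delta>0$. A function in the unit ball is determined up to $\delta$ by its values on this net, which proves total boundedness. □

Call a state $x$ *regular* if, for all $J,i,l$, the comparison (10) is nonzero for almost every $(w,v)$ with independent $P$-distributed letters.

**Lemma 7.** *Every $h\in\mathcal B$ is continuous at each regular state. Let $\mu$ be a limit point of the Cesàro averages of the laws of $X^n$, with $X^0=x$. Then $\mu$ is stationary and almost every state is regular for it. Every stationary law $\mu$ satisfies*
$$\mu(|g|<\delta)\le C\delta^\beta\qquad\forall\,g\in\mathcal G,\ \delta>0.\tag{12}$$

**Proof.** If $z$ is regular and $y\to z$, then $\tau(z,y)\to\infty$ almost surely. By (9), $D(z,y)\to0$, which proves continuity.

Theorem 1(i) gives (12) for stationary laws and, by the portmanteau theorem, for limit points of the averages. Hence each fixed comparison is nonzero $\mu$-almost everywhere. By Fubini's theorem, $\mu$-almost every state is regular.

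The integral of any $h\in\mathcal B$ therefore passes to the limit along the subsequence defining $\mu$. Applying this to $h=U\varphi-\varphi$, with $\varphi$ Lipschitz, shows that $\mu$ is stationary. □

**Theorem 2.** *Let $d\ge1$ and $\varepsilon\in(0,1)$ be arbitrary. Assume (A) or (B), or more generally that $P_0$ dominates a positive multiple of an active distribution. Then for every $P$ in a neighborhood $\mathcal U$ of $P_0$:*

*(i) there are only finitely many ergodic stationary laws, and each satisfies (12);*

*(ii) there are $C,c>0$, and for each $x\in K^N$ a stationary law $\mu_x$, such that*
$$W\big(\mathbb P_x(X^n\in\cdot),\,\mu_x\big)\le Ce^{-cn}\qquad\forall\,x\in K^N,\ n\ge0.$$

**Proof.** We use Hennion's theorem [9] in the following form. Let $U$ be a bounded operator on a Banach space whose unit ball is totally bounded for a second norm $|\cdot|$. Suppose $\|U^nh\|\le C\vartheta^n\|h\|+C|h|$ for all $n$ and $h$, with $\vartheta<1$. Then the essential spectral radius of $U$ is at most $\vartheta$.

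By Lemma 6 this applies on $\mathcal B$, and the powers of $U$ are uniformly bounded. So the spectrum on the unit circle consists of finitely many semisimple eigenvalues of finite multiplicity. The rest of the spectrum lies in a smaller disc. We show that 1 is the only eigenvalue on the circle.

Let $Uh=\lambda h$ with $|\lambda|=1$ and $h(x)\ne0$. Take $\mu$ as in Lemma 7. Since $|h|\in\mathcal B$ and $U|h|\ge|h|$, we have $\int|h|\,d\mu\ge|h(x)|>0$. Expanding the square and using stationarity gives
$$\mathbb E_\mu|h(X^n)-\lambda^nh(X^0)|^2=0.$$
Fix $a\in\operatorname{supp}P$. By (12) and Fubini's theorem, we can choose a state $y$ such that:

- $h(y)\ne0$, and $h(X^n)=\lambda^nh(y)$ holds $\mathbb P_y$-almost surely for all $n$;
- the distances $|y_i-a|$ are distinct;
- all the states $F_{a,j}^n(y)$, with $j\in I$ and $n\ge0$, are regular.

Let $j$ be the neuron nearest to $a$, and put $y^n:=F_{a,j}^n(y)$. Since $r_{jj}\le r_{ji}$, neuron $j$ is strictly nearest to $a$ in every $y^n$. Hence $X^n$ falls in any given neighborhood of $y^n$ with positive $\mathbb P_y$-probability. Continuity of $h$ at $y^n$ gives $h(y^n)=\lambda^nh(y)$.

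On the other hand, $y_i^n=a+r_{ji}^n(y_i-a)$ converges. Each comparison at $y^n$ is a real linear combination of $n$-th powers of positive numbers, so its sign is eventually constant. By (9), $D(y^n,y^{n+1})\to0$. Thus $h(y^{n+1})-h(y^n)\to0$, and $\lambda=1$.

It follows that $\|U^n-\Pi\|\le Ce^{-cn}$ for a projection $\Pi$ of finite rank. Let $\mu_x$ be a limit point as in Lemma 7. For Lipschitz $\varphi$ we have $\Pi\varphi(x)=\int\varphi\,d\mu_x$, and Kantorovich duality gives (ii).

Every stationary law satisfies $\int\varphi\,d\mu=\int\Pi\varphi\,d\mu$. The stationary laws therefore span a finite-dimensional space. Distinct ergodic laws are mutually singular, hence linearly independent, and (i) follows. □

**Theorem 3.** *Assume (B), and let $\varepsilon\in(0,1)$ be arbitrary. For every $P$ in a neighborhood of $P_0$, the ergodic stationary laws form a single $\Gamma$-orbit. Thus the $\Gamma$-average $\bar\mu_P$ of $\mu_x$ does not depend on $x$. The map $P\mapsto\bar\mu_P$ is continuous on this neighborhood.*

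**Proof.** Let $Q$ be the normalized diffuse part of $P_0$, and take $z,w^*,J^*$ from Lemma 2. Fix $g\in\mathcal G$. Along the run given by Lemma 2(iii), $c_t$ and $c_t'$ are geometric sequences with different ratios, and they are not both zero. They agree at most once, so $c_t-c_t'$ has the same nonzero sign at $d+1$ times. The argument of Lemma 4, with $\delta_0=0$, shows that $g(F_{w,J^*}(z))\ne0$ for almost every word $w$ with independent $Q$-distributed letters.

By Fubini's theorem there is a word $w$ in $\operatorname{supp}Q$ for which $z^*:=F_{w,J^*}(z)$ is regular for $P_0$. We take it so close to $w^*$ that Lemma 2(ii) holds for $w$.

Choose $n$ such that $\mathbb P(n<\tau<\infty)\le1/8$ for all pairs of states and all $P\in\mathcal U$. For some $\delta>0$, all comparisons at $z^*$ in the first $n$ steps exceed $\delta$ in modulus with $P_0$-probability greater than $7/8$. This event is open, so the same holds for $P$ near $P_0$. Let $V$ be the open ball of radius $\delta/4$ about $z^*$. Then
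$$\mathbb P(\tau(z^*,y)=\infty)\ge3/4\qquad\forall\,y\in V.$$
Two runs started in $V$ therefore have the same winners forever with probability at least $1/2$. On that event their distance tends to 0. By the ergodic theorem, at most one ergodic law charges $V$.

Now present the word of Lemma 2(i), with sufficient accuracy, followed by $w$. Every admissible path ends in $\Gamma V$. Hence, for $P$ near $P_0$, every stationary law charges $\Gamma V$. Since $\Gamma$ permutes the ergodic laws, they form one orbit. In particular, $\bar\mu_P$ is the only $\Gamma$-invariant stationary law.

Finally, let $P_k\to P$ within this neighborhood, and let $\mu$ be a limit point of $\bar\mu_{P_k}$. The constants in (12) are uniform on $\mathcal U$, so $\mu$ satisfies (12). Ties then have $\mu\otimes P$-measure zero, and the update is continuous almost everywhere. Thus $\mu$ is stationary for $P$ and $\Gamma$-invariant, so $\mu=\bar\mu_P$. □

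Empirical distributions converge weakly almost surely. This gives the following result for finite data.

**Corollary.** *Assume (A) or (B), and fix $\varepsilon\in(0,1)$. Draw an i.i.d. sequence from $P_0$, and train the network on its first $M$ terms, sampled with replacement. Almost surely, the conclusions of Theorem 2 hold for all sufficiently large $M$. In setting (B), the symmetrized limit law is then independent of the initial weights and tends to $\bar\mu_{P_0}$ as $M\to\infty$.*

The Kantorovich distance in Theorem 2 cannot be replaced by total variation. In setting (B), let $P$ be diffuse with a support of box dimension zero. Then $X^n$ lies in a finite union of affine images of $(\operatorname{supp}P)^n$, which has dimension zero. By (12), balls of radius $\delta$ have $\mu_x$-measure $O(\delta^\beta)$. So the law of $X^n$ and its limit are mutually singular for every $n$.

Some assumption such as activity is needed for Theorem 2(i). Take three neurons, zero neighbors, and stimuli uniform on $[0,0.1]\cup[0.9,1]$. If one weight lies in each of these intervals, a third weight in $(0.2,0.8)$ never moves. There are then infinitely many ergodic stationary laws.

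Two questions are left open. First, in setting (B) our conclusions hold for each $\varepsilon$ on an open dense set of stimuli distributions, which contains every distribution that is not purely atomic. We have not shown that this set contains every purely atomic distribution, and we have no useful bound on the sample size in the Corollary. Second, in setting (A) we have not determined the number of ergodic laws.
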